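\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\MCF}{\mathrm{MCF}}
\newcommand{\TRB}{\mathrm{TRIBES}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\Sout}{S_{\mathrm{out}}}

\title{Simpler Proofs of Topology Dependent Bounds\\ for Boolean Conjunctive Queries and Matrix Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
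We give a simpler proof of the main theorem of Langberg, Li, Mani Jayaraman and Rudra [PODS 2019]. It determines, up to logarithmic factors, the number of rounds needed to evaluate a Boolean Conjunctive Query (BCQ) of bounded degeneracy and arity on an arbitrary network. For simple graph queries of degeneracy $d$ it leaves a gap of $\tilde O(d)$. As in the original, the relations are placed in the worst way and their size bound $N$ is at least the square of the network size. We also exclude queries with an isolated hyperedge, for which the original lower bound can fail. One reduction from TRIBES and a depth-first search replace the separate treatments of forests, cycles and hypergraphs. The two outside results that we use, the TRIBES lower bound and Lau's tree packing theorem, are also used in the original.

We also reprove the $\Omega(kN)$ lower bound for applying $k\le N$ binary $N\times N$ matrices to a vector on a line with one-bit links, which is the most technical result of that paper. A short count of linearly independent tuples replaces its min-entropy and extractor arguments.
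\end{abstract}

\section{Introduction}

In this paper, we revisit the round complexity bounds of Langberg, Li, Mani Jayaraman and Rudra~\cite{LLMR}. A BCQ consists of a multi-hypergraph $\cH$, whose vertices are called variables, and a relation $R_e$ with at most $N$ tuples for each hyperedge $e$. It is true if some setting of the variables satisfies all the relations. The relations are held by a set $K$ of players in a synchronous network $G=(V,E)$, and one of the players has to learn whether the query is true.

The bounds of~\cite{LLMR} involve the size $\lambda$ of a smallest cut of $G$ that separates $K$, and two parameters of the query. These are the number $n_2$ of variables in its core and the least number $y$ of internal nodes in a decomposition rooted at the core. Their main result is that, for bounded degeneracy and arity, $N\ge |V|^2$ and the worst placement of the relations, the round complexity is
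\[
\tilde\Theta\left(\frac{(y+n_2)\,N}{\lambda}\right).
\]
For simple graphs the lower bound holds at every degeneracy $d$, and the upper bound grows by at most a factor $d$ \cite[Theorem 4.1]{LLMR}.

\subsection{Why another proof?}

The lower bound in~\cite{LLMR} has several cases. Forests are handled through independent sets. The core of a graph is shown, by Moore's bound and Tur\'an's theorem, to contain many disjoint cycles or a large independent set, and cycles need a second reduction. Hypergraphs then receive a proof of their own. The matrix chain bound rests on a long appendix about smooth min-entropy, block sources and the inner product extractor. We show that most of this machinery can be dispensed with.

\subsection{Summary of Our Contributions}

Theorem~\ref{thm:main} treats graphs and hypergraphs together, and Corollary~\ref{cor:main} is the main result of~\cite{LLMR} in its original terms. Theorem~\ref{thm:mcm} is the matrix chain bound. Table~\ref{tab} compares the proofs.

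\paragraph{Upper Bounds.} We keep the semijoin step of~\cite{LLMR} and use it for the core as well. The Leighton--Rao theorem is then no longer needed to match the lower bound.

\paragraph{Lower Bounds.} We spread one set intersection instance along a \emph{path} of variables, in such a way that chords of the path do no harm. A depth-first search supplies enough paths in any graph. The same encoding also settles the clique problem of \cite[Appendix B]{LLMR} (Proposition~\ref{prop:clique}).

\paragraph{Scope.} Corollary~\ref{cor:main} assumes that every hyperedge meets another one. This is not stated in~\cite{LLMR}, but some such assumption is needed: a matching has arbitrarily large $n_2$, and its query is decided by collecting one bit along a spanning tree. Two further extensions in~\cite{LLMR} are recovered only in part.
\begin{itemize}
\item For \emph{unbounded} arity $r$, our lower bound counts only the core variables that lie in at least two hyperedges, which can cost a factor $r$. It also divides by the full message length, which grows with $r$.
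\item For Functional Aggregate Queries (FAQs) we treat one semiring and not mixed aggregates. The lower bound then needs $1+\dots+1\ne0$ in that semiring.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|p{5.4cm}|p{4.6cm}}
\hline
Bound & Tools in~\cite{LLMR} & Tools here\\ \hline
BCQ, upper & semijoins, multicommodity flow & semijoins\\
BCQ, lower, graphs & two reductions, Moore, Tur\'an & one reduction, greedy choice, depth-first search\\
BCQ, lower, hypergraphs & a separate proof & the same proof\\
Matrix chain, lower & smooth min-entropy, block sources, an extractor & counting independent tuples\\ \hline
\end{tabular}
\caption{Both proofs of the BCQ bounds also use Theorems~\ref{thm:lau} and~\ref{thm:jks}.}\label{tab}
\end{table}

\section{The Model and an Overview of the Proofs}

\subsection{The Model}

\begin{model}\label{model}
The network $G$ is a connected simple graph, $|K|\ge2$ and $N\ge|V|^2$. Hyperedges have at most $r$ variables, where $r\ge2$, and every variable lies in a hyperedge. Each relation is given to one player, and a player may hold several relations or none. All nodes know $G$, $\cH$ and this placement. In each round, every link carries a $B$-bit message in each direction. Local computation is free. A randomized protocol may err with probability $1/3$.
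\end{model}

In~\cite{LLMR} a message holds one tuple, so $B=\Theta(r\log D)$ for domains of size $D$. We keep $B$ explicit in lower bounds. Our hard instances have $D\le N$.

\subsection{The Reduction in an Example}

\begin{example}
Let $\cH$ be the clique on $v_1,\dots,v_4$. Alice holds a $4$-cycle and Bob holds the two diagonals. Write a pair $(j,a)\in[4]\times[M]$ as the $j$th of the words
\[
(a,\leftarrow,\leftarrow,\leftarrow),\quad(\rightarrow,a,\leftarrow,\leftarrow),\quad(\rightarrow,\rightarrow,a,\leftarrow),\quad(\rightarrow,\rightarrow,\rightarrow,a).
\]
Each party has a set of such pairs and fills its relations with the projections of their words. A relation has at most $2M+3$ tuples, since only one variable of a word holds a number. In a solution the arrows must lead to a variable that holds a number, and both parties check that variable. So the query is true exactly when the two sets intersect. All four variables contribute, although no two of them are independent.
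\end{example}

\subsection{Notion of Width}\label{sec:width}

\begin{definition}
Let $C$ be a nonempty set of variables. A \emph{decomposition with root bag $C$} is a rooted tree whose root is $C$ and whose other nodes are the hyperedges, such that the nodes containing any given variable form a subtree. The highest node containing $v$ is $\tp(v)$. We call $C$ a \emph{root bag} if such a decomposition exists. We then let $y$ be the least number of internal nodes in one, and put $n_2=|C|$.
\end{definition}

A variable is \emph{shared} if it lies in at least two hyperedges. We write $s$ for the number of shared variables in $C$, and $\Sout$ for the set of shared variables outside $C$.

Our proof works for every root bag. The \emph{core} of~\cite{LLMR} is one particular choice. To form it, repeatedly delete a variable that lies in only one hyperedge, or a hyperedge contained in another. Take the surviving variables, and add one root hyperedge from each connected component of the deleted hyperedges. The resulting $y$ and $n_2$ are the parameters of \cite[Section 2.3 and Appendices C.2, F.2]{LLMR}.

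The surviving variables are all shared, and the root hyperedges are disjoint. If no hyperedge is isolated, each root hyperedge contains a shared variable. In that case the core satisfies
\begin{equation}\label{eq:core}
n_2/r\le s\le n_2 .
\end{equation}

\subsection{Chain Matrix-Vector Multiplication}

Here players on a line apply their matrices in turn to a vector. As in~\cite{LLMR}, we show that the $i$th partial product is still hard to guess from the next link after $\Omega(iN)$ rounds. The inductive step says that a matrix almost never sends a noticeable part of a well-spread distribution into a fixed small set. The exceptions have density $2^{-\Omega(N^2)}$, so a union bound over all transcripts is affordable.

\section{Preliminaries and Notation}

\paragraph{The query.} Two variables are \emph{adjacent} if a hyperedge contains both. The \emph{traces} on a set $U$ of variables are the sets $e\cap U$. We call $\cH$ \emph{$d$-degenerate} if every nonempty $U$ has a variable that lies in at most $d$ inclusion-maximal traces on $U$. For simple graphs and $d\ge1$ this is the usual notion. For hypergraphs it takes subhypergraphs to be restrictions, as~\cite{LLMR} does when applying degeneracy to the core.

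If $v$ is such a variable, it has at most $d(r-1)$ neighbors in $U$. The maximal traces that avoid $v$ remain maximal on $U\setminus\{v\}$. By induction, every nonempty $U$ therefore has at most $d|U|$ maximal traces.

\paragraph{The network.} Let $\ST(G,K,\Delta)$ be the largest number of edge-disjoint trees in $G$ that each contain $K$ and connect any two players by at most $\Delta$ edges. Put
\[
\sigma=\min_{\Delta\in[|V|]}\left(\frac{N}{\ST(G,K,\Delta)}+\Delta\right).
\]

\begin{theorem}[Lau~\cite{Lau}]\label{thm:lau}
$\ST(G,K,|V|)=\Omega(\lambda)$.
\end{theorem}

Since $\lambda\le|V|$ and $N\ge|V|^2$, this gives $\sigma=O(N/\lambda)$. Following~\cite{LLMR}, let $\tau_{\MCF}(G,K,N')$ be the number of rounds needed to gather $N'$ messages, spread over $K$ in the worst way, at one player. Placing half of them on each side of a minimum cut shows that $\tau_{\MCF}(G,K,N')=\Omega(N'/\lambda)$.

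\paragraph{Communication complexity.} In $\TRB_{m,n}$, Alice has subsets $X_1,\dots,X_m$ and Bob has subsets $Y_1,\dots,Y_m$ of an $n$-element set. They must decide whether $X_i\cap Y_i\neq\emptyset$ for all $i$.

\begin{theorem}[Jayram, Kumar and Sivakumar~\cite{JKS}; see also {\cite[Theorem 1]{CM}}]\label{thm:jks}
For $m\ge1$ and $n\ge2$, a randomized protocol for $\TRB_{m,n}$ with error at most $1/3$ exchanges $\Omega(mn)$ bits.
\end{theorem}

\section{$\cH$ is a Graph or a Hypergraph}

\begin{theorem}\label{thm:main}
In Model~\ref{model}, let $\cH$ be $d$-degenerate with at least one shared variable, and let $C$ be any root bag.
\begin{enumerate}
\item[(a)] If a message can hold a tuple, then for every placement a deterministic protocol decides the query in $O((y+dn_2)\,\sigma)$ rounds.
\item[(b)] For some placement, every randomized protocol needs $\displaystyle\Omega\left(\Big(\frac yr+\frac{s}{dr}\Big)\frac{N}{B\lambda}\right)$ rounds.
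\item[(c)] If $N>2r$, then for some placement every randomized protocol needs $\displaystyle\Omega\left(\frac{s}{r\log(s+2)}\cdot\frac{N}{B\lambda}\right)$ rounds, whatever the value of $d$.
\end{enumerate}
The lower bounds hold with domains of size at most $N$, and all implied constants are absolute.
\end{theorem}

\begin{corollary}[The main result of~\cite{LLMR}]\label{cor:main}
In Model~\ref{model}, let $\cH$ be $d$-degenerate with no isolated hyperedge, let $C$ be its core, and let $B=\Theta(r\log D)$. Every placement admits a deterministic protocol with
\[
O\big(y\,\sigma+\tau_{\MCF}(G,K,n_2dN)\big)
\]
rounds. For the worst placement and inputs, the following hold.
\begin{enumerate}
\item[(i)] If $\cH$ is a simple graph and $N\ge5$, randomized protocols need $\displaystyle\Omega\left(\Big(y+\frac{n_2}{\log n_2}\Big)\frac{N}{\lambda\log N}\right)$ rounds, and $O((y+dn_2)N/\lambda)$ rounds suffice deterministically.
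\item[(ii)] If $d,r=O(1)$, the deterministic and randomized round complexities both lie between $\Omega((y+n_2)N/(\lambda\log N))$ and $O((y+n_2)N/\lambda)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from (a), since $\sigma=O(N/\lambda)$ and $dn_2N/\lambda=O(\tau_{\MCF}(G,K,n_2dN))$. For the lower bounds, use~\eqref{eq:core} and $D\le N$. Then (ii) follows from (b), and (i) follows from the larger of (b) and (c).
\end{proof}

\subsection{Upper Bound}

Call a hyperedge $g\ne e$ \emph{absorbable into $e$} if no variable of $g\setminus e$ occurs in any other remaining hyperedge. To absorb $g$, we delete the tuples of $R_e$ that agree with no tuple of $R_g$, and remove $g$ from the query. This does not change the answer or enlarge a relation.

\begin{lemma}\label{lem:step}
In $O(\sigma)$ rounds, $R_e$ can be sent to all players and any collection of hyperedges absorbable into $e$ can be absorbed.
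\end{lemma}

\begin{proof}
Take $p=\ST(G,K,\Delta)$ edge-disjoint trees for the best $\Delta$. Root them at the holder of $R_e$ and prune leaves outside $K$, so that they have depth at most $\Delta$. Divide $R_e$ evenly among the trees and pipeline the tuples down. For each tuple, each player computes a bit saying whether the tuple has a match in every relation it holds from the collection. Pipeline these bits up the same trees, taking ANDs on the way. Each pass takes at most $\lceil N/p\rceil+\Delta$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take a decomposition with $y$ internal nodes and visit those other than the root from the bottom up. When $e$ is visited its children are leaves, so they are absorbable into $e$, and we absorb them. Now only the children of the root remain. A variable outside $C$ occurs in at most one of them.

If $e$ lies below the child $g$ of the root, then $e\cap C\subseteq g$. So every maximal trace on $C$ is the trace of a child of the root. Select one child for each of the at most $dn_2$ maximal traces. Any other child $g$ has $g\cap C\subseteq e$ for a selected $e$, and is thus absorbable into $e$. Absorb all of these and then broadcast the selected relations, after which every player knows the answer. We have applied Lemma~\ref{lem:step} at most $y+2dn_2$ times.
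\end{proof}

\subsection{Lower Bound}

\subsubsection{The reduction}

Suppose each hyperedge is given to Alice or to Bob. A variable is \emph{split} if it lies in a hyperedge of each. An \emph{$(m,\ell)$-system} consists of $m$ disjoint paths of the adjacency graph, with $\ell$ variables each and no adjacency between different paths. The paths may have chords.

\begin{lemma}\label{lem:reduction}
Suppose there is an $(m,\ell)$-system of split variables. Then some placement requires $\Omega(mN/(B\lambda))$ rounds if $\ell=1$, and $\Omega(m\ell N/(rB\lambda))$ rounds if $\ell\ge2$ and $N>2r$.
\end{lemma}

\begin{proof}
Let $M=N$ if $\ell=1$, and $M=\lfloor(N-1)/r\rfloor-1=\Omega(N/r)$ otherwise. We reduce from $\TRB_{m,\ell M}$ on the universe $[\ell]\times[M]$. Encode $(j,a)$ by the word
\[
w(j,a)=(\underbrace{\rightarrow,\dots,\rightarrow}_{j-1},\ a,\ \underbrace{\leftarrow,\dots,\leftarrow}_{\ell-j}).
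\]
Variables on no path take the value $1$ in every tuple. A hyperedge $e$ meets at most one path, and if it meets none then $R_e$ is the single all-ones tuple. If $e$ meets the $i$th path, regard words as settings of that path. Let $R_e$ consist of the restrictions to $e$ of the words $w(z)$, where $z$ ranges over $X_i$ if Alice has $e$ and over $Y_i$ if Bob has it.

For $\ell=1$ we have $|R_e|\le N$. Otherwise, at most $rM$ restrictions show a number on the path and at most $r+1$ show only arrows, so again $|R_e|\le N$. In both cases at most $N$ values are used.

If $z_i\in X_i\cap Y_i$ for every $i$, then writing $w(z_i)$ on the $i$th path satisfies the query. Conversely, take a satisfying setting and consider the $i$th path $v_1,\dots,v_\ell$. No word ends in $\rightarrow$, so there is a first $j$ with $v_j\neq{\rightarrow}$. No word starts with $\leftarrow$ or has $\rightarrow$ directly before $\leftarrow$, and consecutive variables share a hyperedge. Hence $v_j\ne{\leftarrow}$, so $v_j$ is a number $a$. The only word with $a$ in position $j$ is $w(j,a)$. Since $v_j$ is split, $(j,a)\in X_i\cap Y_i$.

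Finally, choose two players on opposite sides of a minimum cut. Place Alice's relations at one and Bob's at the other. Each party can simulate its own side, and they exchange $2B\lambda$ bits per round. Theorem~\ref{thm:jks} gives $\Omega(m\ell M/(B\lambda))$ rounds.
\end{proof}

\subsubsection{Finding the paths}

\begin{lemma}\label{lem:paths}
Let $U$ be a nonempty set of variables.
\begin{enumerate}
\item[(i)] If every nonempty $U'\subseteq U$ has a variable with fewer than $q$ neighbors in $U'$, then $U$ contains an $(m,1)$-system with $m\ge|U|/q$.
\item[(ii)] $U$ always contains an $(m,\ell)$-system with $m\ell\ge|U|/(1+\ln|U|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), repeatedly pick such a variable and discard it together with its neighbors.

For (ii), take a depth-first search forest of the adjacency graph on $U$. Of any two adjacent variables, one is an ancestor of the other. The \emph{height} of $v$ is the number of variables on a longest downward path from $v$. Let $m_\ell$ be the number of variables of height $\ell$. None of them is an ancestor of another, so their subtrees are disjoint and mutually nonadjacent. Their longest downward paths thus form an $(m_\ell,\ell)$-system. The claim follows from
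\[
|U|=\sum_{\ell=1}^{|U|}m_\ell\le\Big(\max_\ell \ell\, m_\ell\Big)\sum_{\ell=1}^{|U|}\frac1\ell .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:outside}
We have $y\le1+|\Sout|$. Moreover, every nonempty set $U$ of variables outside $C$ has a variable with fewer than $r$ neighbors in $U$.
\end{lemma}

\begin{proof}
Take a decomposition in which the sum of the depths is least. Let $e$ be an internal node with parent $p$ and a child $g$. If $g\cap e\subseteq p$, moving the subtree of $g$ under $p$ would give a decomposition with a smaller sum. So there is a variable $v\in(g\cap e)\setminus p$. It is shared and $\tp(v)=e$, so $v\in\Sout$. Different nodes $e$ give different variables, which proves the first claim.\footnote{Construction 2.8 of~\cite{LLMR} can also be read as forbidding moves to the root. That can only increase $y$. The same argument then gives $y\le1+n_2+|\Sout|$, with $n_2$ accounting for the root hyperedges. Our lower bound is proved in terms of $|\Sout|$, so Corollary~\ref{cor:main} holds on this reading too.}

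For the second, pick $v\in U$ with $\tp(v)$ deepest. If $u\in U$ shares a hyperedge $e$ with $v$, then $\tp(v)$ lies on the tree path from $e$ to $\tp(u)$, so it contains $u$. As $v\notin C$, the node $\tp(v)$ is a hyperedge and has at most $r$ variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Giving each hyperedge to a random party splits any shared variable with probability at least $1/2$. So for any set $S$ of shared variables, some division of the hyperedges splits a subset $U\subseteq S$ with $|U|\ge|S|/2$.

First take $S=\Sout$. Lemmas~\ref{lem:outside} and~\ref{lem:paths}(i) give an $(m,1)$-system with $m\ge|\Sout|/(2r)\ge(y-1)/(2r)$. A single shared variable gives one with $m=1$. So we can achieve $m=\Omega(y/r)$.

Next let $S$ be the set of shared variables in $C$, which we may assume is nonempty. By degeneracy, Lemma~\ref{lem:paths}(i) applies with $q=dr$ and gives $m\ge s/(2dr)$. Lemma~\ref{lem:reduction}, applied to the larger of these two systems, proves (b). For the same $S$, Lemma~\ref{lem:paths}(ii) gives a system with $m\ell=\Omega(s/\log(s+2))$, and Lemma~\ref{lem:reduction} proves (c).
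\end{proof}

\section{FAQs and Cliques}

\subsection{FAQs over One Semiring}

In an FAQ over a commutative semiring, each hyperedge carries a function $f_e$ with at most $N$ nonzero values. The output is $\prod_e f_e$ summed over all variables outside a given set of \emph{free} variables.

\begin{corollary}
Suppose the free variables lie in $C$. Theorem~\ref{thm:main}(a) holds for FAQs if a message can hold a tuple and a semiring element. Parts (b) and (c) hold if no nonempty sum $1+\dots+1$ is zero, as in the Boolean semiring and in $(\mathbb{R}_{\ge0},+,\cdot)$.
\end{corollary}

\begin{proof}
To absorb $g$ into $e$, multiply $f_e$ by the sum of $f_g$ over the variables of $g\setminus e$. In our protocol these variables lie outside $C$, so they are not free, and the output is unchanged by distributivity. Lemma~\ref{lem:step} holds with products in place of ANDs. For the lower bounds, give every tuple in Lemma~\ref{lem:reduction} the value $1$. The output is then identically zero exactly when the BCQ is false.
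\end{proof}

\subsection{The Factor $d$}

For the clique on $n$ variables and two parties, \cite[Appendix B]{LLMR} asks to close the gap between $\Omega(nN)$ and $O(n^2N)$. Our encoding closes it up to the message length. Nothing else in our proofs depends on this result.

\begin{proposition}\label{prop:clique}
Let $\cH$ be the clique on $n\ge3$ variables, let $G$ be one edge and let $N\ge16$. For some placement, randomized protocols need $\Omega(n^2N/B)$ rounds.
\end{proposition}

\begin{proof}
Let $\ell=\lfloor n/3\rfloor$ and $M=\lfloor\sqrt N\rfloor-2$, and take disjoint paths $P,P',Q$ of $\ell$ variables each. Alice and Bob have sets $X,Y\subseteq([\ell]\times[M])^2$. Encode $(z,z')$ by writing $w(z)$ on both $P$ and $P'$, $w(z')$ on $Q$, and $1$ elsewhere. Alice holds the edges between $P$ and $Q$, and Bob holds the rest. Each fills its relations with the restrictions of the encodings of its own set. A relation has at most $(M+2)^2\le N$ tuples.

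An element of $X\cap Y$ gives a solution. Conversely, as in Lemma~\ref{lem:reduction}, a solution has a number $a$ at some position $j$ of $P$ and a number $a'$ at some position $j'$ of $Q$. The edge between the $j$th variables of $P$ and $P'$ forces both to equal $a$. Their edges to the $j'$th variable of $Q$ show that $((j,a),(j',a'))\in X\cap Y$. Now apply Theorem~\ref{thm:jks} to $\TRB_{1,(\ell M)^2}$.
\end{proof}

Adding a new variable to each edge of the clique leaves $y=1$ and $n_2=n$, and the query stays as hard. This shows why hypergraph degeneracy must be measured on restrictions, rather than on subfamilies of hyperedges, for the upper bound to hold.

\section{Matrix Chain Multiplication}

Players $P_0,\dots,P_{k+1}$ sit on a line, where link $i$ joins $P_{i-1}$ and $P_i$. Player $P_0$ has $\vx_0\in\F_2^N$, and $P_i$ has $A_i\in\F_2^{N\times N}$ for $i\in[k]$. With $\vx_i=A_i\vx_{i-1}$, player $P_{k+1}$ must output $\vx_k$. We do not assume $N\ge|V|^2$ here. Passing on the vectors $\vx_i$ takes $(k+1)\lceil N/B\rceil$ rounds. The case $B=1$ of the next theorem gives the $\Omega(kN)$ bound of \cite[Theorem 6.4]{LLMR}.

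\begin{theorem}\label{thm:mcm}
Let $1\le k\le N$ and $b=\lfloor N/(256B)\rfloor$. On uniformly random inputs, a protocol with at most $(k+1)b$ rounds outputs $\vx_k$ with probability $O(k\,2^{-N/8})$.
\end{theorem}

\subsection{A Lemma on Random Matrices}

Given a distribution $\mu$ on $\F_2^N$, call $u$ \emph{heavy} if $\mu(u)>2^{-N/2}$ and \emph{light} otherwise. There are at most $2^{N/2}$ heavy vectors.

\begin{lemma}\label{lem:matrix}
Let $T\subseteq\F_2^N$ with $|T|\le2^{3N/4}$. Call a matrix $A$ \emph{bad for $(\mu,T)$} if
\[
\Pr_{u\sim\mu}[u\text{ is light and }Au\in T]>2\cdot2^{-N/8}.
\]
A uniformly random $A$ is bad with probability at most $2^{-N^2/32}$.
\end{lemma}

\begin{proof}
Let $h=\lceil N/4\rceil$. Draw a uniform $A$ and $u_1,\dots,u_h\sim\mu$, all independently. Let $Z$ be the event that the $u_j$ are linearly independent and all $Au_j$ lie in $T$. Linearly independent vectors have independent uniform images, so $\Pr[Z]\le2^{-hN/4}$.

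Now fix a bad $A$. The span of $u_1,\dots,u_{j-1}$ has at most $2^{N/4}$ elements, so its light elements have total mass at most $2^{-N/4}$. Whatever the earlier draws, $u_j$ therefore avoids this span and satisfies $Au_j\in T$ with probability at least $2\cdot2^{-N/8}-2^{-N/4}\ge2^{-N/8}$. Hence $\Pr[Z]\ge\Pr[A\text{ is bad}]\cdot2^{-hN/8}$. Comparing the two bounds gives $\Pr[A\text{ is bad}]\le2^{-hN/8}\le2^{-N^2/32}$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:mcm}]
By fixing the coins we may assume that the protocol is deterministic. Let $\Pi_i$ be the transcript of the first $ib$ rounds on link $i$. For $0\le i\le k$, let $E_i$ be the event that $\vx_i$ is heavy for its conditional distribution given $\Pi_{i+1}$. Note that any $b$ rounds on one link carry $2Bb\le N/128$ bits.

There are at most $2^{N/4}$ values of $\Pi_1$, each with at most $2^{N/2}$ heavy vectors. Since $\vx_0$ is uniform, $\Pr[E_0]\le2^{-N/4}$.

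Let $1\le i\le k$, and let $W$ consist of $\Pi_i$ and the first $ib$ rounds on link $i+1$. Then $W$ has at most $2i\cdot N/128\le N^2/64$ bits. The inputs that produce a given $\Pi_i$ form a rectangle, with $(\vx_0,A_1,\dots,A_{i-1})$ on one side and $(A_i,\dots,A_k)$ on the other. The second part of $W$ is determined by $\Pi_i$ and $(A_i,\dots,A_k)$. So given $W=w$, the vector $\vx_{i-1}$ is independent of $A_i$, and its distribution $\mu_w$ is the same as when $\Pi_i$ alone is given.

At most $2^{N/4}$ values of $\Pi_{i+1}$ are consistent with $w$. Let $T_w$ be the set of vectors that are heavy for $\vx_i$ given one of them, so that $|T_w|\le2^{3N/4}$. If $E_i$ occurs and $E_{i-1}$ does not, then
\begin{equation}\label{eq:event}
\vx_{i-1}\text{ is light for }\mu_W\qquad\text{and}\qquad A_i\vx_{i-1}\in T_W .
\end{equation}
By Lemma~\ref{lem:matrix} and a union bound, $A_i$ is bad for \emph{some} pair $(\mu_w,T_w)$ with probability at most $2^{N^2/64-N^2/32}$. Given $W=w$ and $A_i=A$, where $A$ is not bad for $(\mu_w,T_w)$, the event~\eqref{eq:event} has probability at most $2\cdot2^{-N/8}$. Therefore
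\[
\Pr[E_i\setminus E_{i-1}]\le2^{-N^2/64}+2\cdot2^{-N/8}=O(2^{-N/8}),
\]
and summing over $i$ gives $\Pr[E_k]=O(k\,2^{-N/8})$.

The output is a function of $\Pi_{k+1}$. So the probability that it equals $\vx_k$ while $E_k$ fails is at most $2^{-N/2}$. Adding the two bounds completes the proof.
\end{proof}

\section{Related Work}

\paragraph{Topology Dependent Bounds.} The closest work is~\cite{LLMR}, and we know of no other proof of its theorems. The use of TRIBES across a minimum cut comes from there, and the case $\ell=1$ of Lemma~\ref{lem:reduction} is its independent set reduction. Lemma~\ref{lem:outside} condenses the argument in its Appendix F.3. The staggered times $ib$ and the conditional independence in Theorem~\ref{thm:mcm} are also taken from it. Lemma~\ref{lem:step} is its star protocol, which combines semijoins in the manner of Yannakakis~\cite{Yan} with the tree packing protocol of Chattopadhyay, Langberg, Li and Rudra~\cite{CLLR}. Hu, Koutris and Blanas~\cite{HKB} study tree networks under a different cost measure.

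\paragraph{Encodings.} Our words are a variant of the ladder encoding from satisfiability~\cite{GN}, in which local constraints single out one position. The property of depth-first search that we use is classical~\cite{Tar}. Proposition~\ref{prop:clique} is similar in spirit to the quadratic lower bound for $3$-coloring of Censor-Hillel, Khoury and Paz~\cite{CKP}.

\paragraph{Random Linear Maps.} Counting linearly independent tuples is a known way to obtain tail bounds for linear hashing; see Bshouty~\cite{Bsh} and Saks, Srinivasan and Valieva~\cite{SSV} for recent uses. Following a high moment bound with a union bound over a family of sources is familiar from Trevisan and Vadhan~\cite{TV}. Our contribution is to use these ideas in place of the min-entropy theorem of \cite[Appendix H]{LLMR}.

\section{Future Work}

\begin{itemize}
\item Can the factor $\log(s+2)$ be removed from Theorem~\ref{thm:main}(c)?
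\item Proposition~\ref{prop:clique} shows that the factor $d$ is needed for cliques. Which parameter gives the round complexity of every graph query?
\item For which FAQs with mixed aggregates does the argument of Section 5.1 go through?
\end{itemize}

\end{document}
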